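\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dH}{d_{\rm H}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Instance-Optimal Finite Sample Analysis of System Poles\\
for a Multiscale Ho-Kalman Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Wang showed that the Ho-Kalman algorithm recovers the poles of a stable
$n$-dimensional linear system from one trajectory of length $T$ at the rate
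$T^{-1/2n}$. We replace this rate by an explicit radius for each pole, determined
by $T$, the modulus of the pole and its distances to the other poles. A Ho-Kalman
algorithm with multiscale instruments attains all these radii without knowing
anything but $n$. The bound has no logarithmic factors and remains uniform as
poles collide or cross the unit circle. For a fixed pole with a single Jordan
block of size $d$, the radius has order $T^{-1/2d}$ inside the unit circle,
$T^{-1}$ on it and $|\lambda|^{-T/d}$ outside it. We prove a matching lower bound
at every pole of every single-input or single-output system. For multivariable
systems whose explosive poles, if any, are regular, the Hausdorff error is within
a constant factor of the two-point lower bound at each individual system.
Without regularity, no estimator has this property.
\end{abstract}

\section{Introduction}

The poles of a linear time-invariant (LTI) system determine its stability and its
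time scales, so it is important to know how accurately an experiment can locate
them. We study this question for the multiple-input multiple-output (MIMO) system
\begin{equation}\label{sys}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+w_k,\\
y_k&=Cx_k+Du_k+v_k,
\end{aligned}\tag{\textsf{LTI}}
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^p$, output $y_k\in\R^m$ and noises
$w_k,v_k$. The poles are the eigenvalues of $A$.

For \emph{fully observed} systems, the rate of estimation is known to depend on
the position of the spectrum. Unit roots were treated by Chan and Wei~\cite{CW},
and scalar roots approaching one by Phillips and Magdalinos~\cite{PM07}.
Magdalinos and Petrova~\cite{MP} use data-driven instruments for inference that
is uniform in a scalar root. Finite sample bounds appear in~\cite{SMTJR,FTM,SR}.
Least squares is inconsistent when an explosive eigenvalue has several
independent eigenvectors~\cite{Nie,PM13,SR}, and systems without such
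eigenvalues are called regular.

For \emph{partially observed} systems, the usual targets are the Markov
parameters and a realization obtained by the Ho-Kalman algorithm~\cite{HK}.
Single-trajectory guarantees cover stable systems~\cite{OO}, marginally stable
systems~\cite{SBR,BLMY} and unstable systems under stabilizing
feedback~\cite{AJA}.

Less is known about the poles themselves. Asymptotic variances of identified
poles are studied in~\cite{MH}, and lower bounds that grow with the dimension
in~\cite{SLM,LLMC}. Hsu, Hardt and Hardt~\cite{HHH} convert an error $\epsilon$
in autoregressive coefficients into a pole error $\mathcal O(\epsilon^{1/n})$,
or $\mathcal O(\epsilon)$ for simple poles. The closest work is that of Sun and
Wang~\cite{SW}. For stable $A$, they combine the realization error
$\Delta=\widetilde{\mathcal O}(T^{-1/2})$ of~\cite{OO} with Elsner's inequality
to bound the Hausdorff error of the poles by
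\begin{equation}\label{old}
(\Delta+2\|\overline A\|)^{1-1/n}\Delta^{1/n}
=\widetilde{\mathcal O}(T^{-1/2n}),
\end{equation}
where $\overline A$ is the balanced state matrix. This bound treats all poles
alike. Moreover, an unweighted error of order $T^{-1/2}$ in $A$ cannot certify
the faster rates available near and outside the unit circle.

We keep the realization step of the Ho-Kalman algorithm and change the matrices
supplied to it. Our contributions are the following.
\begin{itemize}
\item We prove a \textbf{pole-by-pole upper bound} for every minimal system
(Theorem~\ref{upper}). Neither its constant nor the required trajectory length
involves a stability margin or a separation between poles. The exponent
in~\eqref{old} is its worst case.
\item We prove a \textbf{matching lower bound} at every regular pole, and hence
at every pole when $\min\{m,p\}=1$ (Theorem~\ref{lower}).
\item We prove \textbf{instance optimality} for MIMO systems whose explosive
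poles are regular, including all stable and marginally stable systems
(Theorem~\ref{instance}). No estimator can dispense with this condition
(Theorem~\ref{impossible}).
\end{itemize}

Section~\ref{sec:setup} gives the assumptions and the algorithm,
Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} evaluates
them in examples. All proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm and
$\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $\sigma_j(M)$, $M^\dagger$,
$M^*$ and $\adj M$ for the $j$-th largest singular value, pseudo-inverse,
conjugate transpose and adjugate. The Hausdorff distance between finite subsets
of $\mathbb C$ is $\dH$, and a matrix argument stands for its spectrum. A
\emph{constant} is a positive number depending only on $n,m,p$ and the
parameters $\kappa,\gamma,\delta$ introduced below. The symbols
$\lesssim,\gtrsim,\asymp$ hide constants.

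\section{Problem Setup}\label{sec:setup}

We observe $\{(u_k,y_k)\mid 0\le k\le T-1\}$. The matrices $A,B,C,D$ are unknown.
Put
\[
O=\begin{bmatrix}C^\top&(CA)^\top&\cdots&(CA^{n-1})^\top\end{bmatrix}^\top,\qquad
Q=\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}.
\]

\begin{assumption}\label{a1}
The system is controllable and observable, $n$ is known and $x_0=0$. The vectors
$u_k\sim\mathcal N(0,\Id)$, $w_k\sim\mathcal N(0,\sigma_w^2\Id)$ and
$v_k\sim\mathcal N(0,\sigma_v^2\Id)$ are all independent, with
$\sigma_w,\sigma_v>0$.
\end{assumption}

\begin{assumption}\label{a2}
The numbers $\|A\|,\|B\|,\|C\|,\|D\|,\sigma_v,\sigma_w,\sigma_w^{-1}$ and
$\sigma_n(OQ)^{-1}$ are at most $\kappa$, where $\kappa\ge1$.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} is the model of~\cite{SW}. Every such system satisfies
Assumption~\ref{a2} for some $\kappa$, so the second assumption only specifies
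what the constants depend on. With $\kappa$ fixed, $A$ may vary with $T$, and
its poles may merge or approach the unit circle at any speed.
\end{remark}

\subsection{Multiscale instrument procedure}

Let $Y_k$ stack $y_k,\dots,y_{k+n-1}$ and let $U_k$ stack $u_k,\dots,u_{k+n}$.
Let $\tau$ be the largest power of two with $2\tau+2n\le T$. We use two windows
of length $\tau$. The first starts at $0$ and the second at $k_0=T-n-\tau$. On a
window starting at $a$, the Fourier transform of a sequence $f$ is
\[
\tilde f(z)=\tau^{-1/2}\sum_{j=0}^{\tau-1}f_{a+j}z^{-j},\qquad
z\in\G\triangleq\{e^{2\pi{\rm i}j/\tau}\mid 0\le j<\tau\}.
\]
A \emph{dyadic arc} $I\subseteq\G$ is given by indices $i2^l\le j<(i+1)2^l$ with
$l\ge1$. Its cardinality is $|I|$ and its halves are $I',I''$.

The first window assigns weights to the arcs. Let $h(z)$, $z\in\G$, be the
diagonal entries of the orthogonal projector in $\mathbb C^{\G}$ onto the span
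of the $nm$ coordinate functions of $\tilde Y$. With $h(I)=\sum_{z\in I}h(z)$,
set
\[
\theta_{\G}=1,\qquad \theta_I=h(I')h(I'')\quad(I\ne\G).
\]
Two distinct frequencies lie in opposite halves of exactly one dyadic arc, and
$h(\G)\le nm$. Hence $\sum_I\theta_I\le1+(nm)^2$. This bound does not depend on
$T$, which is why our results contain no logarithms.

The second window supplies the instruments. Let $P_I$ be the orthogonal
projector onto
\[
\mathcal Z_I={\rm span}\big\{\mathbf 1_I(z)z^j,\ \mathbf 1_I(z)z^j\tilde u^{(i)}(z)
\ \big|\ -n\le j\le2n,\ 1\le i\le p\big\},
\]
where $\tilde u^{(i)}$ is the $i$-th coordinate of $\tilde u$. Define a real
matrix $Z$ with $\tau$ rows as follows. For a real row $f$ indexed by the second
window, $fZ$ lists the real and imaginary parts of
$\sqrt{\theta_I}\langle\tilde f,\psi\rangle$, where $I$ runs over the dyadic arcs
and $\psi$ over an orthonormal basis of $\mathcal Z_I$. Thus
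\begin{equation}\label{Z}
\|fZ\|^2=\sum_I\theta_I\|P_I\tilde f\|^2,\qquad
\|Z\|_{\rm F}^2=\sum_I\theta_I\dim\mathcal Z_I\lesssim1 .
\end{equation}

\subsection{Ho-Kalman algorithm}

Let $Y^-,Y^+,U$ have columns $Y_k,Y_{k+1},U_k$, respectively, for
$k_0\le k<k_0+\tau$.

\textbf{Step 1}: Form $P_\perp=\Id-(UZ)^\dagger UZ$ and
$\widehat H^\pm=Y^\pm ZP_\perp$.

\textbf{Step 2}: Compute the rank-$n$ truncated singular value decomposition
$\cU\Sigma\cV^\top$ of $\widehat H^-$.

\textbf{Step 3}: Put $\widehat O=\cU\Sigma^{1/2}$ and
$\widehat Q=\Sigma^{1/2}\cV^\top$. Return the eigenvalues of
$\widehat A=\widehat O^\dagger\widehat H^+\widehat Q^\dagger$.

\begin{remark}
The algorithm uses only the data and $n$. For fixed dimensions, forming
$\widehat H^\pm$ takes $\mathcal O(T\log T)$ arithmetic operations, since each
arc costs $\mathcal O(|I|)$ after the fast Fourier transforms. Steps 2 and 3 are
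those of~\cite{HK,OO}. Projecting out the inputs comes from subspace
identification~\cite{VD,MAL}. Representing the transient by a polynomial in the
frequency domain comes from~\cite{PSV}. Instruments that involve future data
were used for explosive roots in~\cite{PM13}. What we add is the weighting of
the arcs and an analysis that is uniform over the spectrum.
\end{remark}

\section{Finite Sample Analysis of System Poles}\label{sec:main}

\subsection{Pole-by-pole bounds}

List the poles as $\lambda_1,\dots,\lambda_n$, with multiplicity. Fix any
$\gamma>0$ and $0<\delta<1$.

\begin{definition}
A pole $\lambda$ is \emph{explosive} if $|\lambda|>1+1/T$. It is \emph{regular}
if $\|\adj(\lambda\Id-A)\|\ge\gamma$.
\end{definition}

\begin{remark}\label{siso}
The adjugate is nonzero exactly when $\lambda$ has geometric multiplicity one.
If $p=1$, then $\adj(\lambda\Id-A)B=Qa$ for a vector $a$ whose last entry is
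$1$. Hence $\|\adj(\lambda\Id-A)\|\ge\sigma_n(Q)/\kappa$. The case $m=1$ is
symmetric. So when $\min\{m,p\}=1$, all poles are regular for a $\gamma$
depending only on $n$ and $\kappa$.
\end{remark}

\begin{definition}[Pole radius]
For $z\in\mathbb C$ let $s(z)=\max\{|\,|z|-1|,\,1/T\}$. For a pole $\lambda$ let
\[
\Phi_\lambda(\rho)=\prod_{j=1}^n\big(\rho+|\lambda-\lambda_j|\big),\qquad
\varepsilon(\lambda)=
\begin{cases}
|\lambda|^{-T},&\lambda\text{ explosive and regular},\\
(Ts(\lambda))^{-1/2},&\text{otherwise}.
\end{cases}
\]
The radius $r_T(\lambda)$ is the unique positive solution $r$ of
\begin{equation}\label{radius}
\Phi_\lambda(r)=\varepsilon(\lambda)\,\Phi_\lambda(s(\lambda)).
\end{equation}
\end{definition}

\begin{theorem}\label{upper}
There are constants $\mathcal C,T_0$ such that, for every system satisfying
Assumptions~\ref{a1} and~\ref{a2} and every $T\ge T_0$, the following holds with
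probability at least $1-\delta$. The eigenvalues of $\widehat A$ can be ordered
so that
\[
|\widehat\lambda_i-\lambda_i|\le\mathcal C\,r_T(\lambda_i),\qquad i=1,\dots,n.
\]
\end{theorem}

When the pole is understood, we write $s,\varepsilon,r,\Phi$. For $\rho\le s$ we
have $(\rho/s)^n\le\Phi(\rho)/\Phi(s)\le\rho/s$. Also $s\le\kappa$ and
$\varepsilon\le(Ts)^{-1/2}\le1$. Therefore
\begin{equation}\label{range}
s\varepsilon\le r\le s\varepsilon^{1/n}\le\kappa T^{-1/2n}.
\end{equation}
In particular, Theorem~\ref{upper} gives the rate~\eqref{old} without stability
and without logarithms.

To state the lower bounds, put $\Gamma_T=\sum_{k<T}\E\,x_kx_k^\top$ and
\[
\cK(E)=\frac{1}{2\sigma_w^2}\tr(E\Gamma_TE^*).
\]
For real $E$, this is the Kullback--Leibler divergence between the laws of
$(u_k,y_k,x_{k+1})_{k<T}$ under $A$ and under $A+E$, with all other parameters
unchanged. Call $A+E$ a \emph{neighbor} of $A$ if $E$ is real and
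$\cK(E)\le2/9$. By Pinsker's inequality, the two laws are then within $1/3$ in
total variation. Since $\Gamma_T\succeq(T-1)\sigma_w^2\Id$, a neighbor has
$\|E\|\lesssim T^{-1/2}$. For $T\ge T_0$ it therefore satisfies
Assumption~\ref{a2} with $2\kappa$.

\begin{theorem}\label{lower}
There is a constant $c$ such that, under the conditions of Theorem~\ref{upper},
for every regular pole $\lambda$ some neighbor $A'$ has no eigenvalue within
$2c\,r_T(\lambda)$ of $\lambda$. Consequently every estimator, even one that
observes the state, makes one of the following errors with probability at least
$1/3$:
\begin{enumerate}
\item under $A$, it reports no point within $c\,r_T(\lambda)$ of $\lambda$;
\item under $A'$, it reports such a point, which is then at least
$c\,r_T(\lambda)$ from every pole.
\end{enumerate}
\end{theorem}

By Remark~\ref{siso}, the two theorems match at every pole of every single-input
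or single-output system.

\subsection{Instance optimality}

A MIMO system can be easier than its pole configuration suggests, for example
when $A$ is a multiple of the identity. We therefore also compare the algorithm
with the hardest two-point problem at each system, a benchmark in the spirit
of~\cite{DL,CL}:
\[
\omega_T(A)=\max\{\dH(A,A')\mid A'\text{ is a neighbor of }A\}.
\]

\begin{theorem}\label{instance}
Under the conditions of Theorem~\ref{upper}, every estimator has Hausdorff error
at least $\omega_T(A)/2$ with probability at least $1/3$, either under $A$ or
under a neighbor attaining $\omega_T(A)$. If every explosive pole of $A$ is
regular, then with probability at least $1-\delta$,
\[
\dH(\widehat A,A)\le\mathcal C\,\omega_T(A).
\]
\end{theorem}

The regularity condition is vacuous for stable and marginally stable systems.
The next theorem shows that, without it, every estimator can miss the benchmark
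by an exponential factor.

\begin{theorem}\label{impossible}
Let $n=m=p=2$, $B=C=\Id$, $D=0$, $\sigma_w=\sigma_v=1$, and
\[
A_W=2\Id+(2/3)^T\big({\rm diag}(1,-1)+W\big),\qquad
W\in\R^{2\times2},\quad\|W\|_{\rm F}\le1/4 .
\]
There are absolute constants $c,\mathcal C$ such that the following holds for all
large $T$. Every $W$ satisfies $\omega_T(A_W)\le\mathcal C2^{-T}$. Yet for every
estimator there is a $W$ under which its Hausdorff error is at least $c(2/3)^T$
with probability at least $1/2$.
\end{theorem}

\begin{remark}
The optimality statements concern the dependence on $T$ and on the system for
fixed $n,m,p,\kappa,\gamma,\delta$. We do not optimize the constants, which may
grow rapidly with $n$. Ill-conditioning in high dimension is studied
in~\cite{SW,SLM,LLMC}. At explosive poles that are not regular,
Theorem~\ref{upper} remains valid, but we do not claim that it is sharp.
\end{remark}

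\section{Examples}\label{sec:ex}

Suppose that $\lambda$ is regular with algebraic multiplicity $d$, and that the
other poles are at distance $\gtrsim s(\lambda)$ from it. Then~\eqref{radius}
gives $r\asymp s\varepsilon^{1/d}$. This yields the following optimal rates,
where $0<\alpha<1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
$|\lambda|$&fixed, $<1$&$1-T^{-\alpha}$&$1+\mathcal O(1/T)$&$1+T^{-\alpha}$&fixed, $>1$\\
\hline
$r_T(\lambda)$&$T^{-1/2d}$&$T^{-\alpha-(1-\alpha)/2d}$&$T^{-1}$&
$T^{-\alpha}|\lambda|^{-T/d}$&$|\lambda|^{-T/d}$
\end{tabular}
\end{center}
For $d=1$ these are the rates of a directly observed scalar
autoregression~\cite{PM07}. A pole on the unit circle has $r_T(\lambda)=1/T$
whatever its multiplicity and wherever the other poles lie.

The radius also describes collisions. If two simple poles are at distance
$g\le s$ and the others are at distance $\gtrsim s$, then
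$r\asymp\min\{s\sqrt\varepsilon,\ s^2\varepsilon/g\}$. Well inside the unit disc
this is $\min\{T^{-1/4},\,T^{-1/2}/g\}$.

Finally, the spring-damper systems of~\cite{SW} have four simple poles. For the
stable one, \eqref{old} has order $T^{-1/8}$, while Theorem~\ref{upper} gives
$T^{-1/2}$. For the unstable one, the single-trajectory error reported
in~\cite{SW} does not decrease. Theorem~\ref{upper} gives $T^{-1/2}$ for its
three stable poles and $\lambda^{-T}$ for its pole $\lambda\approx1.01$.

\section{Conclusion}

A Ho-Kalman algorithm with multiscale instruments locates each pole to within a
constant multiple of the radius~\eqref{radius}, uniformly over pole
configurations. The radius is optimal at every regular pole, and the algorithm
is instance optimal whenever the explosive poles are regular. The sharp
dependence on the dimension, and the optimal rate near explosive poles with
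several eigenvectors, are left open.

\appendix
\section{Appendix}

Throughout, $T$ exceeds a sufficiently large constant, so $T/5\le\tau\le T/2$.
The abbreviation ``w.h.p.'' means that the failure probability can be made
smaller than any prescribed number by adjusting the hidden constants. We use
$\mathcal O(n)$ such events, so together they can be given probability at least
$1-\delta$.

Put $\chi(z)=\det(z\Id-A)$, $J(z)=\adj(z\Id-A)$ and $R(z)=(z\Id-A)^{-1}$. The
coefficients of $\chi$ and $J$ are $\lesssim1$. The $n$ singular values of $O$
and of $Q$ are $\asymp1$, as are the eigenvalues of the covariance of
$e_k=Bu_k+w_k$. We write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the
inner product and norm of $\ell^2(I)$.

Iterating~\eqref{sys} gives
\begin{equation}\label{stack}
Y_k=Ox_k+\mathcal T^-U_k+\nu_k^-,\qquad
Y_{k+1}=OAx_k+\mathcal T^+U_k+\nu_k^+ .
\end{equation}
Here $\|\mathcal T^\pm\|\lesssim1$, and $\nu_k^\pm$ are linear functions of
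$(w_j,v_j)_{k\le j\le k+n}$ with coefficients $\lesssim1$. On the second window,
the transform of $(f_{k+1})$ is
$z\tilde f+\tau^{-1/2}z(f_{k_0+\tau}-f_{k_0})$. Hence, on $\G$,
\begin{equation}\label{dft}
\chi\tilde x=J\,\big(B\tilde u+\tilde w-\tau^{-1/2}zb\big),\qquad
b\triangleq x_{T-n}-x_{k_0}.
\end{equation}
Finally, every nonzero centered real or complex Gaussian vector $G$ satisfies
\begin{equation}\label{small}
\mathbb P\big(\|G\|^2\le t\,\E\|G\|^2\big)\le\sqrt{et}.
\end{equation}
Indeed, diagonalizing its real covariance gives
$\E e^{-a\|G\|^2}\le(1+2a\E\|G\|^2)^{-1/2}$. Now apply Markov's inequality with
$a=1/(2t\,\E\|G\|^2)$.

\subsection{Some lemmas on the instruments}

\begin{lemma}\label{poly}
If $I$ is a dyadic arc with $|I|\ge4n+2$ and $F$ is a polynomial of degree at
most $2n$, then for all $\mu\in\mathbb C$,
\[
|F(\mu)|\lesssim\big(1+\tau\dist(\mu,I)/|I|\big)^{2n}\,|I|^{-1/2}\|F\|_I .
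\]
\end{lemma}

\begin{proof}
Split $I$ into $4n+2$ consecutive blocks of nearly equal size. In every second
block choose a point minimizing $|F|$. These $2n+1$ points have mutual distances
$\asymp|I|/\tau$, and $|F|\lesssim|I|^{-1/2}\|F\|_I$ at each of them. Lagrange
interpolation gives the claim.
\end{proof}

\begin{lemma}\label{excite}
There is a constant $L_0\ge4n+2$ such that, for each fixed dyadic arc with
$|I|\ge L_0$, the following holds w.h.p.\ on the second window. Whenever
$\chi\tilde f=F_0+F_1\tilde u+F_2\tilde w$ with scalar or row polynomials $F_i$
of degree at most $2n$, which may depend on the data,
\[
\|F_0\|_I+\|F_1\|_I\lesssim
\max_I|\chi|\cdot\|P_I\tilde f\|+|I|^{-1/2}\|F_2\|_I .
\]
\end{lemma}

\begin{proof}
Let $\xi(z)$ stack $1$, $\tilde u(z)$ and $\tilde w(z)/\sigma_w$. Then
$\E\,\xi(z)\xi(z)^*=\Id$, and $\xi(z),\xi(z')$ are independent unless
$z'\in\{z,\bar z\}$. Take an $\ell^2(I)$-orthonormal basis $\psi_i$ of the
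polynomials of degree at most $2n$. By Lemma~\ref{poly},
$|\psi_i|\lesssim|I|^{-1/2}$ on $I$. The Gram matrix of the functions
$\psi_i\xi_j$ thus has mean $\Id$, and its entries have variance
$\lesssim1/|I|$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{gram}
\big|\langle F\xi,F'\xi\rangle_I-\langle F,F'\rangle_I\big|
\lesssim|I|^{-1/2}\|F\|_I\|F'\|_I
\end{equation}
simultaneously for all row polynomials $F,F'$ of degree at most $2n$.

Put $g=F_0+F_1\tilde u$ and $a^2=\|F_0\|_I^2+\|F_1\|_I^2$. For large $L_0$,
\eqref{gram} gives $\|g\|_I\le2a$ and
\[
\big|\langle\chi\tilde f,g\rangle_I-a^2\big|\lesssim|I|^{-1/2}a\,(a+\|F_2\|_I).
\]
On $\G$ we have $\overline{\chi(z)}=\chi(z^{-1})$, so
$\mathbf 1_I\bar\chi g\in\mathcal Z_I$. Therefore
\[
|\langle\chi\tilde f,g\rangle_I|
=|\langle P_I\tilde f,\mathbf 1_I\bar\chi g\rangle|
\le2a\max_I|\chi|\cdot\|P_I\tilde f\|.
\]
Combine the last two displays, absorb the term $|I|^{-1/2}a^2$, and divide by
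$a$.
\end{proof}

The next lemma says that each pole gives weight to an arc at its own position
and scale.

\begin{lemma}\label{weight}
Fix a constant $L\ge2$. For each pole $\lambda$ there is a deterministic dyadic
arc $I$ such that
\[
|I|\ge L,\qquad |I|\asymp Ts,\qquad \max_{z\in I}|z-\lambda|\lesssim s,
\]
and w.h.p.\ $\theta_I\gtrsim1$. The hidden constants may depend on $L$.
\end{lemma}

\begin{proof}
Let $s_0$ be a sufficiently small constant, depending on $L$. If $s\ge s_0$, take
$I=\G$. Otherwise take the dyadic arc with $LTs\le|I|<2LTs$ that contains a grid
point nearest to $\lambda$. Only the bound on $\theta_I$ in this second case
needs proof. Transforms in this proof refer to the first window.

Let $\ell$ be a unit row with $\ell A=\lambda\ell$, and put
$S_N(\zeta)=\sum_{0\le j<N}\zeta^j$. From
$\ell x_{k+1}=\lambda\ell x_k+\ell e_k$ we obtain
\[
\E|\ell\tilde x(z)|^2\asymp\frac1\tau\sum_{N<\tau}|S_N(\lambda/z)|^2,\qquad
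\E\|\ell\tilde x\|_{\G}^2\asymp\sum_{N<\tau}S_N(|\lambda|^2)
\le V\triangleq\frac\tau s+\mathbf 1_{|\lambda|>1}\frac{|\lambda|^{2\tau}}{s^2}.
\]
The inequality uses $S_N(|\lambda|^2)\le\max\{1,|\lambda|^{2N}\}/s$ for $N\le T$.

Let $z\in I$ and $\zeta=\lambda/z$, so that $|1-\zeta|\lesssim s$. Choose an
integer $d\asymp1/s$ with $d|1-\zeta|\le1/4$ and $d\le\tau/4$. Then
$|\zeta^j-1|\le1/2$ for $j\le d$, so $|S_d(\zeta)|\ge d/2$. The identities
$S_{N+d}=S_d+\zeta^dS_N=S_N+\zeta^NS_d$ give
\[
|S_N(\zeta)|^2+|S_{N+d}(\zeta)|^2\gtrsim d^2\max\{1,|\lambda|^{2N}\}.
\]
Sum over $N<\tau-d$. The last $d$ indices have
$|\lambda|^{2N}\asymp|\lambda|^{2\tau}$, so
\[
\E|\ell\tilde x(z)|^2\gtrsim V/(\tau s)\ge s^{-2}\qquad(z\in I).
\]

Now put $\phi=\ell O^\dagger\tilde Y$. By~\eqref{stack}, $\phi-\ell\tilde x$ is
the transform of a moving average of order $n$ with bounded coefficients. Its
variance at each frequency is therefore $\lesssim1$. For small $s_0$ it follows
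that $\E\|\phi\|_{\G}^2\lesssim V$, while $\E\|\phi\|_{I'}^2$ and
$\E\|\phi\|_{I''}^2$ are $\gtrsim V$. Since $\phi$ lies in the space defining
$h$, we have $h(z)\ge|\phi(z)|^2/\|\phi\|_{\G}^2$. Markov's inequality
and~\eqref{small} now give $h(I'),h(I'')\gtrsim1$ w.h.p.
\end{proof}

\begin{lemma}\label{local}
W.h.p.\ $\widehat A$ is similar to $A+E$ for a real matrix $E$ such that, for
every pole $\lambda$ and all $|\mu-\lambda|\le s$,
\begin{equation}\label{localeq}
\|EJ(\mu)\|\lesssim\frac{\Phi(s)}{\sqrt{Ts}},\qquad
\|EJ(\mu)b\|\lesssim\frac{\Phi(s)}{\sqrt s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ have columns $x_k$ over the second window, and put $M=XZP_\perp$.

\emph{The full circle.} For real rows $\alpha$ and
$\beta=(\beta_0,\dots,\beta_n)$, let $f=\alpha X+\beta U$. The transform of
$(u_{k+j})$ is $z^j\tilde u$ plus a polynomial of degree at most $j$.
By~\eqref{dft}, Lemma~\ref{excite} applies on $\G$ with
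\[
F_1=\alpha JB+\chi\sum_{j=0}^n\beta_jz^j,\qquad F_2=\alpha J.
\]
The first $2n+1$ coefficients of the expansion of $F_1/\chi$ at infinity are
$\beta_n,\dots,\beta_0,\alpha B,\dots,\alpha A^{n-1}B$. Since $\chi$ is monic
with bounded coefficients, Parseval's identity gives
\[
\|F_1\|_{\G}\gtrsim\sqrt\tau\,(\|\beta\|+\|\alpha Q\|)
\gtrsim\sqrt T\,(\|\alpha\|+\|\beta\|).
\]
Also $\tau^{-1/2}\|F_2\|_{\G}\lesssim\|\alpha\|$. As $\theta_{\G}=1$ and $T$ is
large, Lemma~\ref{excite} and~\eqref{Z} yield
\begin{equation}\label{global}
\|(\alpha X+\beta U)Z\|\gtrsim\sqrt T\,(\|\alpha\|+\|\beta\|).
\end{equation}
We have $\alpha M=(\alpha X+\beta U)Z$ for $\beta=-\alpha XZ(UZ)^\dagger$. Thus
$\sigma_n(M)\gtrsim\sqrt T$.

\emph{The realization step.} By~\eqref{stack},
\[
\widehat H^-=OM+N^-,\qquad\widehat H^+=OAM+N^+,\qquad N^\pm=\nu^\pm ZP_\perp,
\]
where $\nu^\pm$ has columns $\nu_k^\pm$. The matrix $Z$ depends only on the
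inputs and on noises before time $k_0$, so it is independent of $\nu^\pm$. Each
row of $\nu^\pm$ has covariance of norm $\lesssim1$. By~\eqref{Z},
$\E\|\nu^\pm Z\|_{\rm F}^2\lesssim1$, so w.h.p.\ $\|N^\pm\|\lesssim1$.

It follows that $\|\Sigma^{-1}\|\lesssim T^{-1/2}$ and
$\|(\Id-\cU\cU^\top)OM\|\le2\|N^-\|$. Hence
$\|(\Id-\cU\cU^\top)O\|\lesssim T^{-1/2}$, and $S=\cU^\top O$ has
$\|S^{-1}\|\lesssim1$. From $SM=\Sigma\cV^\top-\cU^\top N^-$ we compute
\[
S^{-1}\Sigma^{1/2}\widehat A\,\Sigma^{-1/2}S=A+E,\qquad
E=\big(S^{-1}\cU^\top N^+-AS^{-1}\cU^\top N^-\big)\cV\,\Sigma^{-1}S .
\]
Moreover $\Sigma^{-1}SM=\cV^\top-\Sigma^{-1}\cU^\top N^-$ has norm $\lesssim1$.
Thus $\|EM\|\lesssim1$, however large $M$ is.

Let $\alpha$ be a row of $E$ and $\beta=-\alpha XZ(UZ)^\dagger$.
By~\eqref{global}, $\|\alpha\|+\|\beta\|\lesssim T^{-1/2}$. Since w.h.p.\
$\|U\|_{\rm F}\lesssim\sqrt T$, we conclude that $\|\alpha XZ\|\lesssim1$.

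\emph{The arc of a pole.} Now take $f=\alpha X$. By~\eqref{dft}, the polynomials
in Lemma~\ref{excite} are
\[
F_0=-\tau^{-1/2}z\,\alpha Jb,\qquad F_1=\alpha JB,\qquad F_2=\alpha J.
\]
For any complex row $v$ and $|z|=1$, the identity
$vA^jB=z^jvB+v(A^j-z^j\Id)B$ gives
\[
\|v\|\lesssim\|vQ\|\lesssim\|vB\|+\|v(z\Id-A)\|.
\]
Apply this to $v=\alpha J(z)$ and use $\|\alpha\|\lesssim T^{-1/2}$. On every arc
we get $\|F_2\|_I\lesssim\|F_1\|_I+\max_I|\chi|$.

No constant so far depends on $L$. We may therefore fix $L\ge L_0$ so large that
the term $|I|^{-1/2}\|F_1\|_I$ arising in Lemma~\ref{excite} can be absorbed
whenever $|I|\ge L$. For the arc given by Lemma~\ref{weight}, \eqref{Z} yields
$\|P_I\tilde f\|\le\theta_I^{-1/2}\|\alpha XZ\|\lesssim1$. Hence
\[
\|F_0\|_I+\|F_2\|_I\lesssim\max_I|\chi|\lesssim\Phi(s).
\]
Finally $|I|\asymp Ts$ and $\dist(\mu,I)\lesssim s$. Lemma~\ref{poly}, applied to
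the entries of $\alpha J$ and to $\alpha Jb$, gives~\eqref{localeq}.
\end{proof}

\subsection{Some lemmas on clusters of poles}

Fix a constant $\eta\le1/(100n)$ so small that $\|J(z)-J(\lambda)\|\le\gamma/2$
whenever $\lambda$ is a pole and $|z-\lambda|\le6n\eta\kappa$. A \emph{cluster}
is a connected component $\Omega$ of the union of the discs
$|z-\lambda_j|<\eta s(\lambda_j)$. It is \emph{fast} if it contains a regular
explosive pole. Let $s_\Omega$ be the largest value of $s(\cdot)$ at its poles.

The function $s(\cdot)$ is $1$-Lipschitz, so the radii of two intersecting discs
have ratio at most $(1+\eta)/(1-\eta)$. For any pole $\lambda\in\Omega$ it
follows that $s_\Omega\asymp s$, that $\Omega$ lies within distance $3n\eta s$ of
$\lambda$, and that $\partial\Omega$ has length $\lesssim s$. If
$z\in\partial\Omega$, then $|z-\lambda_j|\ge\eta s(\lambda_j)$ for all $j$. The
Lipschitz property then gives $|z-\lambda_j|\gtrsim s(z)\asymp s$, and so
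\begin{equation}\label{bdry}
|\chi(z)|\asymp\Phi(s)\qquad(z\in\partial\Omega).
\end{equation}

For $\varphi$ holomorphic near $\overline\Omega$, put
\[
|\varphi|_\Omega=\sup_\Omega|\varphi|,\qquad
[\varphi]_\Omega=\frac1{2\pi{\rm i}}\oint_{\partial\Omega}\varphi(z)R(z)\,dz.
\]
This is the holomorphic functional calculus. It is multiplicative,
$\sum_\Omega[z^j]_\Omega=A^j$, and $[\varphi]_\Omega=0$ if $\varphi$ vanishes at
the poles in $\Omega$ with their algebraic multiplicities. For a complex matrix
$E$, let $\|E\|_\star$ be the least number such that, for all $\varphi$,
\begin{align}
\|E[\varphi]_\Omega\|&\le\|E\|_\star\sqrt{s_\Omega/T}\;|\varphi|_\Omega
&&\text{on every cluster},\label{n1}\\
\|E[z^T\varphi]_\Omega\|&\le\|E\|_\star\,s_\Omega\,|\varphi|_\Omega
&&\text{on every fast cluster}.\label{n2}
\end{align}
This is a norm. Since $A$ is real, it is invariant under complex conjugation.

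\begin{lemma}\label{star}
W.h.p.\ the matrix $E$ of Lemma~\ref{local} satisfies $\|E\|_\star\lesssim1$.
\end{lemma}

\begin{proof}
Integrating~\eqref{localeq} over $\partial\Omega$ and using~\eqref{bdry} gives
the bound required in~\eqref{n1}, together with
\begin{equation}\label{trans}
\|E[\varphi]_\Omega b\|\lesssim\sqrt{s_\Omega}\,|\varphi|_\Omega .
\end{equation}
For~\eqref{n2} we must pass from the single vector $b$ to all vectors.

Let $\lambda\in\Omega$ be regular and explosive. Choose unit vectors $a,a'$ with
$|a^*J(\lambda)a'|\ge\gamma$. On the disc
$\mathbb D=\{|z-\lambda|\le6n\eta s\}$, the row
\[
q(z)=\frac{a^*J(z)}{a^*J(z)a'}
\]
is holomorphic and bounded by a constant. Also $\|q\|\ge1$, because $qa'=1$. By
Jacobi's identity for minors of the adjugate, every $2\times2$ minor of $J$ is
divisible by $\chi$. Hence $(a^*Ja')J-Ja'a^*J$ is divisible by $\chi$, and
$R-Ra'q$ is holomorphic on $\mathbb D$. Thus, for every vector $v$,
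\begin{equation}\label{cyc}
[\varphi]_\Omega v=[\varphi\cdot qv]_\Omega\,a' .
\end{equation}
Expand $b$ using $x_k=\sum_{j<k}A^{k-1-j}e_j$. Then~\eqref{cyc} gives
\[
[1]_\Omega b=[z^{T-n}g]_\Omega\,a',\qquad
g(z)=\sum_{j<T-n}z^{-j-1}\big(1-\mathbf 1_{j<k_0}z^{-\tau}\big)q(z)e_j .
\]
On $\mathbb D$ we have $1+s/2\le|z|\le1+3s/2$, with $s\ge1/T$. Therefore
$|1-z^{-\tau}|\asymp1$ and $\E|g(z)|^2\asymp1/s$. Since $\Omega$ lies in the
concentric disc of half the radius, the mean value inequality gives
$\E|g|_\Omega^2\lesssim1/s$. Together with~\eqref{small}, this shows that w.h.p.
\[
|g|_\Omega\lesssim s^{-1/2},\qquad
|g(\lambda_j)|\gtrsim s^{-1/2}\quad(\lambda_j\in\Omega).
\]
Define
\[
g^\sharp=\frac1g\Big(1-\prod_{j:\lambda_j\in\Omega}
\big(1-g/g(\lambda_j)\big)\Big).
\]
This is a polynomial in $g$, and $|g^\sharp|_\Omega\lesssim\sqrt s$. The product
vanishes at the poles in $\Omega$ with their multiplicities, so
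$[gg^\sharp]_\Omega=[1]_\Omega$. For a unit vector $v$, \eqref{cyc} now gives
\[
[z^T\varphi]_\Omega v=[z^n\varphi\,g^\sharp\cdot qv]_\Omega\,b .
\]
By~\eqref{trans}, $\|E[z^T\varphi]_\Omega v\|\lesssim s|\varphi|_\Omega$.
\end{proof}

A \emph{good circle of scale $\rho$} about a pole $\lambda$ is a circle centered
at $\lambda$, with radius in $[\rho/2,\rho]$, at distance at least $\rho/(4n+4)$
from every pole. One exists because the excluded radii have total length less
than $\rho/2$. Every point $\mu$ on it satisfies
\begin{equation}\label{good}
\frac{\rho+|\lambda-\lambda_j|}{8n+9}\le|\mu-\lambda_j|\le\rho+|\lambda-\lambda_j|,
\qquad\text{so}\qquad|\chi(\mu)|\asymp\Phi(\rho).
\end{equation}
Put $\rho_0=\eta/(2T)$ if $\lambda$ is regular and explosive, and
$\rho_0=\eta s/2$ otherwise. In both cases
\begin{equation}\label{rho0}
r/\rho_0\lesssim(Ts)^{-1/2n}.
\end{equation}
This follows from~\eqref{range}. In the first case we use that
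$Tr\le Ts(1+s)^{-T/n}$ decays exponentially in $Ts$, since $s\le\kappa$.

\begin{lemma}\label{conseq}
Let $E$ be any complex matrix, and let $\mu$ lie on a good circle of scale $\rho$
about a pole $\lambda$.
\begin{enumerate}
\item[(a)] If $\rho\ge s$, then $\|ER(\mu)\|\lesssim\|E\|_\star(T\rho)^{-1/2}$.
\item[(b)] If $\rho\le\rho_0$, then
$\|ER(\mu)\|\lesssim\|E\|_\star\big(\Phi(r)/\Phi(\rho)+(Ts)^{-1/2}\big)$.
\item[(c)] If a cluster $\Omega$ is fast or contains a non-explosive pole, then
$\cK(E[1]_\Omega)\lesssim\|E\|_\star^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|E\|_\star=1$. If $\mu\notin\overline\Omega$, then~\eqref{n1} with
$\varphi=1/(\mu-z)$ gives
\begin{equation}\label{far}
\|ER(\mu)[1]_\Omega\|\le\sqrt{s_\Omega/T}\,\big/\dist(\mu,\Omega).
\end{equation}

(a) We have $s(\lambda_j)\le\rho+|\lambda-\lambda_j|$. By~\eqref{good} and the
choice of $\eta$, every cluster satisfies
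$\dist(\mu,\Omega)\gtrsim\max\{\rho,s_\Omega\}$. Sum~\eqref{far} over the
clusters.

(b) A cluster not containing $\lambda$ is at distance at least $\eta s/2$ from
$\mu$. By the Lipschitz property this distance is
$\gtrsim\max\{s,s_\Omega\}$. By~\eqref{far}, such clusters contribute
$\lesssim(Ts)^{-1/2}$. For the cluster $\Omega\ni\lambda$, we have
$R(\mu)[1]_\Omega=[\varphi]_\Omega$, where
\[
\varphi(z)=\frac{1-\chi(z)/\chi(\mu)}{\mu-z},\qquad
|\varphi|_\Omega\lesssim\frac{\Phi(s)}{s\,\Phi(\rho)}.
\]
The bound follows from \eqref{bdry}, \eqref{good} and the maximum principle. If
$\lambda$ is not both regular and explosive, \eqref{n1} and~\eqref{radius} finish
the proof. Otherwise write
\[
R(\mu)[1]_\Omega=[z^T(\mu^{-T}\varphi+\psi)]_\Omega,\qquad
\psi(z)=\frac{z^{-T}-\mu^{-T}}{\mu-z}.
\]
This holds because $(\mu-z)z^T(\mu^{-T}\varphi+\psi)-1$ is a multiple of $\chi$.
Since $\rho\le1/T$, we have $|\mu|^{-T}\lesssim\varepsilon$. The maximum
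principle gives $s|\psi|_\Omega\lesssim(1+s/2)^{-T}\le(Ts)^{-1/2}$. Now
apply~\eqref{n2} and~\eqref{radius}.

(c) We have $\cK(E[1]_\Omega)\lesssim\sum_{j<T}(T-j)\|E[z^j]_\Omega\|^2$. Suppose
that $\lambda\in\Omega$ is non-explosive. By~\eqref{n1} the sum is
$\lesssim s\sum_{j<T}(|\lambda|+s/2)^{2j}$. This is $\lesssim1$, because either
$|\lambda|=1-s$, or $s=1/T$ and $|\lambda|\le1+1/T$. If $\Omega$ is fast,
\eqref{n2} with $\varphi=z^{j-T}$ bounds the sum by a constant times
$s^2\sum_{i\ge1}i(1+s/2)^{-2i}\lesssim1$.
\end{proof}

\subsection{The proof of Theorem~\ref{upper}}

\begin{proof}
By Lemmas~\ref{local} and~\ref{star}, with probability at least $1-\delta$ the
matrix $\widehat A$ is similar to $A+E$ with $\|E\|_\star\lesssim1$. We claim
that each pole $\lambda$ is the center of a circle of radius $\lesssim r$ on
which $\|ER(\mu)\|\le1/2$.

For $L_1\ge1$ we have $\Phi(L_1r)\ge L_1\Phi(r)$. Choose a large constant $L_1$,
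and then a large constant $L_2$. If $Ts\ge L_2$, then~\eqref{rho0} gives
$L_1r\le\rho_0$, and Lemma~\ref{conseq}(b) with $\rho=L_1r$ proves the claim. If
$Ts<L_2$, then $\varepsilon\gtrsim1$, so $r\gtrsim1/T$ by~\eqref{range}.
Lemma~\ref{conseq}(a) with $\rho=L_3/T$, for a large constant $L_3\ge L_2$,
proves the claim in this case.

For $0\le t\le1$, the matrix $\mu\Id-A-tE=(\Id-tER(\mu))(\mu\Id-A)$ is invertible
on all these circles. The eigenvalues of $A+tE$ can be listed as continuous
functions $\lambda_i(t)$ with $\lambda_i(0)=\lambda_i$. The path $\lambda_i(t)$
cannot cross the circle about $\lambda_i$. Take
$\widehat\lambda_i=\lambda_i(1)$.
\end{proof}

\subsection{The proof of Theorem~\ref{lower}}

\begin{proof}
Let $\Omega$ be the cluster of $\lambda$. Put $\psi(z)=z^{-T}$ if $\lambda$ is
explosive, and $\psi(z)=(Ts)^{-1/2}$ otherwise. Define
\[
E_0=\Phi(s)\,J(\lambda)^*[\psi]_\Omega .
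\]
Since $J$ is bounded on $\partial\Omega$, \eqref{bdry} gives
$\|E_0[\varphi]_\Omega\|\lesssim s|\psi\varphi|_\Omega$. On every other cluster
the corresponding product is zero. In both cases
$|\psi|_\Omega\le(Ts)^{-1/2}$ and $|z^T\psi|_\Omega\lesssim1$. Hence
$\|E_0\|_\star\lesssim1$, and Lemma~\ref{conseq}(c) gives $\cK(E_0)\lesssim1$.

Since $AJ(\lambda)=\lambda J(\lambda)$, we have
$[\psi]_\Omega J(\lambda)=\psi(\lambda)J(\lambda)$. Therefore
\[
|\tr(E_0J(\lambda))|=\varepsilon\Phi(s)\|J(\lambda)\|_{\rm F}^2\ge\gamma^2\Phi(r).
\]
Take the real or imaginary part of $E_0$ and multiply it by a small constant.
This gives a real matrix $E_1$ with
\[
\cK(E_1)\le2/9,\qquad\|E_1\|_\star\le1,\qquad
|\tr(E_1J(\lambda))|\gtrsim\Phi(r).
\]

The polynomial $t\mapsto\det(\lambda\Id-A-tE_1)$ has degree at most $n$ and
derivative $-\tr(E_1J(\lambda))$ at zero. By equivalence of norms on such
polynomials, its modulus is $\gtrsim\Phi(r)$ at some $t\in[0,1]$. For this $t$,
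the matrix $A'=A+tE_1$ is a neighbor. Let $\chi_1$ be its characteristic
polynomial, so that $|\chi_1(\lambda)|\gtrsim\Phi(r)$.

Take a good circle of scale $\rho=\min\{r,\rho_0\}$. By~\eqref{rho0},
$\rho\asymp r$. Lemma~\ref{conseq}(b) gives $\|E_1R(\mu)\|\lesssim1$ on this
circle, and so
\[
|\chi_1(\mu)|=|\chi(\mu)|\,|\det(\Id-tE_1R(\mu))|\lesssim\Phi(r).
\]
By Schwarz's lemma,
$|\chi_1(z)-\chi_1(\lambda)|\lesssim\Phi(r)|z-\lambda|/r$ inside the circle.
Hence $\chi_1$ has no zero within $2cr$ of $\lambda$, for a constant $c$.

Finally, the two errors in the theorem are complementary events, evaluated under
laws within total variation $1/3$. Their probabilities therefore sum to at least
$2/3$.
\end{proof}

\subsection{The proof of Theorem~\ref{instance}}

\begin{proof}
Write $\omega=\omega_T(A)>0$, and let $A'$ attain it. No estimate is at Hausdorff
distance less than $\omega/2$ from both spectra. The total variation bound gives
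the first assertion.

If all explosive poles are regular, Lemma~\ref{conseq}(c) applies to every
cluster. The matrix $E$ of Lemma~\ref{star} then satisfies $\cK(E)\lesssim1$. So
there is a constant $t_*\le1$ such that $A+tE$ is a neighbor for $0\le t\le t_*$.
For these $t$, the continuous eigenvalue paths stay in the union of the $n$
closed discs of radius $\omega$ about the poles. Hence
$|\lambda_i(t)-\lambda_i|\le2n\omega$.

If $\mu$ is at distance at least $L\omega$ from every pole, it follows that
\[
\left|\frac{\det(\mu\Id-A-tE)}{\det(\mu\Id-A)}-1\right|
\le(1+2n/L)^n-1\qquad(0\le t\le t_*).
\]
The expression inside the modulus is a polynomial in $t$ of degree at most $n$.
Its maximum on $[0,1]$ is at most a constant times its maximum on $[0,t_*]$. For
a large constant $L$, it is therefore smaller than $1$ on $[0,1]$, and $\mu$ is
not an eigenvalue of any $A+tE$ with $0\le t\le1$. The paths thus stay in the
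discs of radius $L\omega$, and $\dH(\widehat A,A)\le2nL\omega$.
\end{proof}

\subsection{The proof of Theorem~\ref{impossible}}

\begin{proof}
Put $g=(2/3)^T$ and $A=A_W$. The matrix ${\rm diag}(1,-1)+W$ has one eigenvalue
within $1/4$ of each of $\pm1$. So $A$ has real eigenvalues and an eigenbasis
with bounded condition number. Also
$\cK(E)\ge\frac12\|EA^{T-2}\|^2\gtrsim4^T\|E\|^2$. The Bauer--Fike theorem and
continuity of the eigenvalues give $\omega_T(A)\lesssim2^{-T}$.

Draw $W$ uniformly from the ball $\|W\|_{\rm F}\le1/4$. In addition to the data,
reveal $x_0,\dots,x_T$ and $Wx_T$. Let $a$ be a unit vector orthogonal to $x_T$.
The only remaining unknown is $Wa$. It ranges over a planar disc of radius at
least $(1/16-\|W\|_{\rm F}^2)^{1/2}$, and its conditional density is proportional
to
\[
\exp\Big(-\frac12\sum_{k<T}\|x_{k+1}-u_k-A_Wx_k\|^2\Big).
\]
We show that this density is almost constant. We have
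\[
x_k=A^{k-T}x_T-\sum_{j=k}^{T-1}A^{k-j-1}e_j,\qquad
\sup_{j\ge0}\|A^{-j}-2^{-j}\Id\|\lesssim g,\qquad
\E\|x_T\|^2\lesssim4^T .
\]
Since $a^\top x_T=0$, these give
$\E(a^\top x_k)^2\lesssim g^24^T+1\lesssim g^24^T$. Moving $Wa$ within its disc
changes the $k$-th residual from $w_k$ by at most $g|a^\top x_k|$. The expected
oscillation of the log-density on the disc is therefore
$\lesssim Tg^22^T=T(8/9)^T$.

For large $T$, with probability at least $3/4$, the disc has radius $\gtrsim1$
and the density is at most twice the uniform density. Now $\tr W$ equals
$a^\top Wa$ plus a revealed quantity. So, for a small absolute constant $c$, no
function of the revealed data is within $2c$ of $\tr W$ with probability greater
than $1/2$.

An estimated set with Hausdorff error less than $cg$ provides such an
approximation. Indeed, the sum of its largest and smallest real parts is within
$2cg$ of $\tr A=4+g\tr W$. The error is thus at least $cg$ with probability at
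least $1/2$ on average over $W$, and hence for some $W$.
\end{proof}

\end{document}
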